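# A Chord-Based Algorithm With Nearly Optimal Computational Complexity for Nonsmooth Stochastic Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for stochastic bilevel optimization usually require a smooth upper level and a strongly convex lower level with Lipschitz Hessians. We remove the smoothness of the upper level and all continuity of the Hessians. Our algorithm, CHORD, averages derivatives along a segment before solving the linear system, and warm starts the lower level along a binary tree. It finds a $(\delta,\varepsilon)$-stationary point, in the Goldstein sense for the implicit hypergradient, with leading cost $\widetilde O(\kappa^4\delta^{-1}\varepsilon^{-3})$ in every dimension. Here $\kappa$ is the lower level condition number. For $\varepsilon=O(\kappa\delta)$, we prove a lower bound for randomized algorithms that matches the total cost up to a squared logarithm. On smooth problems, the same algorithm improves the known $O(\kappa^9\varepsilon^{-4})$ bound to $\widetilde O(\kappa^6\varepsilon^{-4}+\kappa^7\varepsilon^{-2})$.

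**Index Terms.** Bilevel optimization, nonsmooth implicit differentiation, Goldstein stationarity, warm start, lower bounds.

## I. Introduction

Bilevel optimization describes learning tasks in which one training problem sits inside another, as in hyperparameter selection and meta learning. Its stochastic form is

$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathbb R^q}g(x,y). \tag{1}
$$

The upper level (UL) function $f=\mathbb E F(\cdot\,;\xi)$ may be nonconvex. The lower level (LL) function $g=\mathbb E G(\cdot\,;\zeta)$ is strongly convex in $y$.

For smooth problems, the goal is a hypergradient $\nabla\Phi$ of norm at most $\varepsilon$. Following BSA [2] and TTSA [3], stocBiO [4] reached it with $\widetilde O(\kappa^9\varepsilon^{-4})$ oracle calls. AmIGO [5] and the SSGD algorithm of Huo, Liu and Su [1] remove the logarithm by warm starting the linear system. Chen, Ji and Zhang [6] list $\kappa^9$ as the best upper bound with stochastic Hessian vector products, and prove a lower bound $\Omega(\kappa^4\varepsilon^{-4})$. Smoothness of individual samples permits variance reduction [7], and gradient-only oracles are treated in [8].

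These analyses use continuity to turn an accurate LL solution into an accurate hypergradient. The dependence is explicit in [1, Proposition 2], which compares stochastic backpropagation, stochastic Neumann series and SGD-based estimation. All three bias bounds contain the Lipschitz constants of $\nabla f$ and of the LL Hessians. A hinge loss or ReLU in the UL, or a Huber loss in the LL, can make these constants infinite.

In single level optimization, smoothness is dispensable. Goldstein stationarity is attainable in any dimension [9], at the optimal rate $\delta^{-1}\varepsilon^{-3}$ [10], also under constraints [11]. For implicitly defined objectives, Bolte et al. [12] justified a nonsmooth hypergradient formula and proved asymptotic convergence with exact LL solutions. Grazzi et al. [13] bounded the error in estimating one such derivative for piecewise smooth problems. Gradient-free methods [14], [15] have costs that grow with the dimension. The dimension-free guarantee in [16] concerns nonsmoothness caused by linear LL constraints.

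We determine what problem (1) costs when both continuity assumptions are dropped and both levels are stochastic. Our contributions are as follows; see also Table I.

1. We modify SGD-based estimation so that it satisfies an exact mean value identity, with no continuity of derivatives.
2. We construct an online learner whose regret bound has a negative term measuring its movement along a binary tree. This term pays for tracking the LL solution.
3. We prove that the resulting algorithm has the single level rate, up to logarithms, with the factor $\kappa^4$.
4. We prove a matching lower bound, including the power of $\kappa$.

**Table I.** Complexity with the other problem constants fixed. The last two rows assume $\varepsilon=O(\kappa\delta)$.

| Result | UL function | LL Hessians | Complexity |
|---|---|---|---|
| stocBiO [4] | smooth | Lipschitz | $\widetilde O(\kappa^9\varepsilon^{-4})$ |
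| AmIGO [5], SSGD [1] | smooth | Lipschitz | $O(\kappa^9\varepsilon^{-4})$ |
| Corollary 1 | smooth | Lipschitz | $\widetilde O(\kappa^6\varepsilon^{-4}+\kappa^7\varepsilon^{-2})$ |
| Bolte et al. [12] | nonsmooth | may jump | asymptotic, exact LL |
| **Theorem 1** | nonsmooth | may jump | $\widetilde O(\kappa^4\delta^{-1}\varepsilon^{-3}+\kappa^2\delta^{-2})$ |
| **Theorem 2** | nonsmooth | may jump | $\Omega(\kappa^4\delta^{-1}\varepsilon^{-3}+\kappa^2\delta^{-2})$ |

Section II gives the setting and analyzes the estimator. Section III presents the algorithm, Section IV states the results, and Section V concludes. The proofs are in the appendices.

**Notations.** We write $z=(x,y)$ and $c(z)=\nabla_y g(z)$. Norms are Euclidean or spectral. The map $\Pi_r$ projects onto the ball of radius $r$ about the origin. The symbol $[z,z']$ denotes a segment, or *chord*, and also the uniform distribution on it. Our $\varepsilon^2$ corresponds to $\epsilon$ in [1].

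## II. Analysis

### A. Preliminaries

The maps $a=(a_x,a_y)$, $B$ and $H$ below stand for $\nabla f$, $\nabla_x\nabla_y g$ and $\nabla_y^2g$. They need only integrate correctly along segments.

**Assumption 1.** There are Borel maps $a(z)\in\mathbb R^{p+q}$, $B(z)\in\mathbb R^{p\times q}$ and symmetric $H(z)\succeq\mu I$, with $\mu>0$, such that for all $z$ and $d=(d_x,d_y)$,

$$
\begin{aligned}
f(z+d)-f(z)&=\int_0^1\langle a(z+sd),d\rangle\,ds,\\
c(z+d)-c(z)&=\int_0^1\big(B(z+sd)^\top d_x+H(z+sd)d_y\big)\,ds.
\end{aligned}
$$

The initial point satisfies $\Phi(x_{\rm in})-\inf\Phi\le\Delta$.

**Assumption 2.** There are unbiased oracles $a(z;\xi)$, $c(z;\zeta)$, $B(z;\zeta)$ and symmetric $H(z;\zeta)$ with

$$
\begin{gathered}
\mathbb E\|a(z;\xi)\|^2\le M^2,\qquad \mathbb E\|c(z;\zeta)-c(z)\|^2\le\sigma^2,\\
\mathbb E\|B(z;\zeta)\|^2\le L^2,\qquad \mathbb E[H(z;\zeta)^2]\preceq LH(z).
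\end{gathered}
$$

Every call uses a fresh sample.

Put $\kappa=L/\mu$. The assumptions imply $\|a\|\le M$, $\|B\|\le L$, $H\preceq LI$ and $\|y-y^*(x)\|\le\|c(z)\|/\mu$.

The last condition of Assumption 2 holds whenever each sample is convex and $L$-smooth in $y$. Thus our assumptions are weaker than those of [1]. The integral identities hold for selections of conservative derivatives, which model automatic differentiation [17]. For example, with bounded features, we cover Huber regression with penalty $\frac\mu2\|y-x\|^2$, validated by absolute error.

For a probability measure $\nu$, let $a^\nu,B^\nu,H^\nu$ be the averages of $a,B,H$ under $\nu$. Define

$$
v(\nu)=(H^\nu)^{-1}a_y^\nu,\qquad h(\nu)=a_x^\nu-B^\nu v(\nu).
$$

Then $\|v(\nu)\|\le M/\mu$ and $\|h(\nu)\|\le2\kappa M$. For smooth data, the point mass at $(x,y^*(x))$ gives $h=\nabla\Phi(x)$.

**Definition 1.** Let $\mathcal H_\delta(z)$ be the closed convex hull of all $h(\nu)$ with $\nu$ concentrated on the open ball of radius $\delta$ about $z$. Put $d_\delta(z)=\operatorname{dist}(0,\mathcal H_\delta(z))$. A random point $z=(x,y)$ is *$(\delta,\varepsilon)$-stationary* if

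$$
\mathbb E\|y-y^*(x)\|\le\delta\qquad\text{and}\qquad \mathbb E\,d_\delta(z)\le\varepsilon .
$$

If $f$ does not depend on $y$, the second condition is the usual Goldstein condition. In general, $\mathcal H_\delta$ is the Goldstein enlargement of the conservative hypergradient of [12], and it can be larger than the Goldstein subdifferential of $\Phi$. It recovers the established criteria as follows.

**Proposition 1.** Let $z^*=(x,y^*(x))$.

(i) Suppose $a,B,H$ are continuous, and a nondecreasing function $\omega$ satisfies, for all $z'$,

$$
\|a(z')-a(z^*)\|+\tfrac M\mu\max\{\|B(z')-B(z^*)\|,\|H(z')-H(z^*)\|\}\le\omega(\|z'-z^*\|).
$$

Then $\|\nabla\Phi(x)\|\le d_\delta(x,y)+(1+\kappa)\,\omega(\delta+\|y-y^*(x)\|)$.

(ii) Suppose $a$ and $(B,H)$ are selections of set-valued maps $D_f,D_c$ with closed graphs and convex values, such as Clarke derivatives. If deterministic points $(x_n,y_n)$ are $(\delta_n,\varepsilon_n)$-stationary, with $x_n\to x$ and $\delta_n,\varepsilon_n\to0$, then

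$$
0\in\operatorname{conv}\{a_x-BH^{-1}a_y:\ a\in D_f(z^*),\ (B,H)\in D_c(z^*),\ H\succeq\mu I\}.
$$

We use the complexity measures of [1], [4], with Jacobian products allowed on either side.

**Definition 2.** $\mathrm{Gc}(F)$ and $\mathrm{Gc}(G)$ are the expected numbers of calls to $a(z;\xi)$ and $c(z;\zeta)$. $\mathrm{Jv}(G)$ is the expected number of products of $B(z;\zeta)$ or its transpose with a vector. $\mathrm{Hv}(G)$ is the corresponding number for $H(z;\zeta)$.

### B. Hypergradient Estimation Along a Chord

To *sample on* $[z,z']$ means to call an oracle at a fresh uniform point of that chord. Let $\theta=1-1/(2\kappa)$.

The routine $\mathrm{Estimate}(z,z')$ draws $J$ with $\mathbb P(J\ge j)=\theta^j$. It independently samples $\hat a,\hat B,\hat H_1,\dots,\hat H_J$ on the chord, computes

$$
v_0=\hat a_y/L,\qquad v_j=\theta^{-1}(I-\hat H_j/L)v_{j-1}+\hat a_y/L, \tag{2}
$$

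and returns $\hat h=\hat a_x-\hat Bv_J$.

Recursion (2) is a randomly truncated [18] form of the linear system iterations in [1]. The essential change is that every Hessian is sampled at a different point. Lemma 1 shows that $\mathbb E\hat h=h([z,z'])$, so the Hessian is averaged before it is inverted.

### C. Analysis of the Estimator

The order of these two operations matters. For $n\ge1$, take

$$
f=y-\frac x8,\qquad g=\frac{y^2}2+\frac3{5n^2}\cos(n(x+y)),
$$

so that $\kappa=4$. Both ends of the chord from $(0,0)$ to $(2\pi/n,0)$ solve the LL problem. Every point between them has LL error at most $3/(5n)$. The slope of $\Phi$ between the ends is $-1/8$. Yet the usual pointwise hypergradient formula, averaged along the chord, gives

$$
-\frac98+\frac1{2\pi}\int_0^{2\pi}\frac{dt}{1-\frac35\cos t}=+\frac18 .
$$

Thus an arbitrarily small LL error can reverse the sign, even if the linear system is solved exactly. Averaging first gives the correct slope, by the following identity.

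**Proposition 2.** For any $z,z'$ and $\nu=[z,z']$,

$$
f(z')-f(z)=\langle h(\nu),x'-x\rangle+\langle v(\nu),c(z')-c(z)\rangle. \tag{3}
$$

Only the *change* of the LL gradient enters (3). We can therefore use Hessian vector products to keep $c$ nearly constant, and seldom need to sample $c$ itself.

## III. Algorithm

A *state* is a pair $(z,e)$, where $e$ is a running estimate of $c(z)$. Algorithm 1 moves a state to a new UL point and restores $\|e\|\le\tau$.

**Algorithm 1: Tracking the LL solution**

$\mathrm{Correct}(x,y,e)$:

1. If $\|e\|>\tau$, set $\lambda=\tau^2/(L\|e\|)$ and keep this value fixed.
2. While $\|e\|>\tau$: set $d=\lambda e/\|e\|$, sample $\hat H$ on $[(x,y),(x,y-d)]$, and update $y\leftarrow y-d$, $e\leftarrow e-\hat Hd$.
3. Return $(x,y,e)$.

$\mathrm{Move}(x,y,e;x')$:

1. Set $n=1+\lfloor L^2\|x'-x\|^2/\tau^2\rfloor$ and sample $\hat B_1,\dots,\hat B_n$ on $[(x,y),(x',y)]$.
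2. Return $\mathrm{Correct}\big(x',\,y,\,e+\frac1n\sum_i\hat B_i^\top(x'-x)\big)$.

Each outer iteration tests $W=2^\ell$ chords from a common base point. If each endpoint were warm started from the previous one, tracking noise would accumulate over $W$ moves. We use a tree of depth $\ell$ instead. For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $\pi(t)=t-2^{j(t)}$ be the parent of $t$.

**Algorithm 2: CHORD**

Start from $z=(x_{\rm in},y_{\rm in})$. For $k=0,\dots,K-1$:

1. If $W$ divides $k$, *reset*: let $e$ be the mean of $S$ samples of $c(z;\zeta)$, and set $(z,e)\leftarrow\mathrm{Correct}(z,e)$.
2. Record $z^k=(x^k,y^k)=z$. Set $(z_0,e_0)=(z,e)$ and $w_0=u_0=0$.
3. For $t=0,\dots,W-1$:
   - If $t\ge1$, set
   $$
   w_t=w_{\pi(t)}-\alpha\Big(2-\frac{j(t)}\ell\Big)\sum_{s=\pi(t)}^{t-1}\tilde h_s,\qquad u_t=\Pi_r(w_t), \tag{4}
   $$
   and $(z_t,e_t)=\mathrm{Move}(z_{\pi(t)},e_{\pi(t)};\,x^k+u_t)$.
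   - Compute $\hat h_t=\mathrm{Estimate}(z_0,z_t)$.
   - If $\|w_t\|\le r$, set $\tilde h_t=\hat h_t$. Otherwise set $n_t=w_t/\|w_t\|$ and $\tilde h_t=\hat h_t-\min\{0,\langle\hat h_t,n_t\rangle\}n_t$.
4. Set $(z,e)=(z_t,e_t)$ for an independent uniform index $t$.

Return $z^k$ for an independent uniform index $k$.

The cost of a move is quadratic in its length, so the tree helps only if its edges are short. The weights $2-j(t)/\ell$ in (4) address this. With them, long edges force an additional decrease of the objective (Lemmas 3 and 4), which bounds their total cost.

**Remark 1.** Choosing steps by online learning is the idea of [10], and random points on segments appear in [9]. Tracking a gradient by Hessian vector products follows [19], with a variance argument related to [20]. A second order prediction of the LL solution is used in [21]. Binary trees control noise accumulation in [22], [23], and the surrogate $\tilde h_t$ is from [24]. What we add is the chord estimator, the weighted update (4), and the way its regret pays for tracking.

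## IV. Theoretical Results

Let $\delta>0$ and $0<\varepsilon\le\kappa M$. Let $W=2^\ell$ be the least power of two that is at least $(35\kappa M/\varepsilon)^2$. Set

$$
\begin{gathered}
\bar\varepsilon=\frac{5\kappa M}{\sqrt W},\qquad r=\frac\delta{4\kappa},\qquad \alpha=\frac r{\bar\varepsilon W},\qquad
\tau=\frac{\mu r\bar\varepsilon}{4M\sqrt\ell}=\frac{5\mu\delta}{16\sqrt{\ell W}},\\
S=1+\Big\lfloor\frac{16\sigma^2}{\mu^2\delta^2}\Big\rfloor,\qquad K=\Big\lceil\frac{\Delta+2M\delta}{r\bar\varepsilon}\Big\rceil .
\end{gathered} \tag{5}
$$

Note that $\varepsilon/10\le\bar\varepsilon\le\varepsilon/7$ and $\ell=O(\log(2\kappa M/\varepsilon))$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\mathbb E\|c(x_{\rm in},y_{\rm in})\|^2\le\mu^2\delta^2$. With parameters (5), CHORD returns a $(\delta,\varepsilon)$-stationary point. Writing $D=\kappa^3M^2(\Delta+M\delta)/(\delta\varepsilon^3)$, we have

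$$
\begin{gathered}
\mathrm{Gc}(F)=O(D),\qquad \mathrm{Jv}(G)=O(D\ell^2),\qquad \mathrm{Hv}(G)=O(\kappa D\ell^2),\\
\mathrm{Gc}(G)=O\Big(\Big(1+\frac{\sigma^2}{\mu^2\delta^2}\Big)\Big(1+\frac{\Delta\varepsilon}{\kappa M^2\delta}\Big)\Big).
\end{gathered}
$$

From any $y$ with $\|c(x_{\rm in},y)\|\le C_0$, a suitable $y_{\rm in}$ is found in $O\big(\frac{\sigma^2}{\mu^2\delta^2}+\kappa\log(2+\frac{C_0}{\mu\delta})\big)$ expected calls. All hidden constants are universal.

The next theorem shows that this cost is essentially necessary. It holds even if a call reveals the sampled function value and gradient and, for $G$, the full sampled Hessian.

**Theorem 2.** There is a universal $c_*>0$ with the following property. Suppose

$$
\kappa\ge6,\qquad \sigma^2\ge\mu L\delta^2,\qquad M\delta\le\Delta\le c_*\kappa M^2\delta/\varepsilon. \tag{6}
$$

Consider a randomized algorithm that returns a $(\delta,\varepsilon)$-stationary point on every instance, in every dimension, satisfying Assumptions 1 and 2 with $x_{\rm in}=0$ and $\|c(0)\|\le8\mu\delta$. Its worst-case expected number of calls is

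$$
\Omega\Big(\frac{\kappa^4M^2\Delta}{\delta\varepsilon^3}+\frac{\sigma^2}{\mu^2\delta^2}\Big).
$$

Its worst-case expected number of UL calls is $\Omega(\kappa^3M^2\Delta/(\delta\varepsilon^3))$.

Under (6), CHORD is therefore optimal within a factor $O(\ell^2)$ in total cost, and within a constant factor in UL samples. The restriction $\varepsilon=O(\kappa\delta)$ is the counterpart of $\varepsilon=O(\delta)$ in the single level lower bound [10].

Finally, we return to smooth problems.

**Corollary 1.** Suppose also that $a,B,H$ are Lipschitz. Regard their Lipschitz constants and $L,M,\sigma,\Delta,C_0$ as fixed, and let $\varepsilon\le M$. CHORD finds $x$ with $\mathbb E\|\nabla\Phi(x)\|\le\varepsilon$ using

$$
\mathrm{Gc}(F)=O(\kappa^5\varepsilon^{-4}),\quad \mathrm{Jv}(G)=\widetilde O(\kappa^5\varepsilon^{-4}),\quad \mathrm{Hv}(G)=\widetilde O(\kappa^6\varepsilon^{-4}),\quad \mathrm{Gc}(G)=O(\kappa^7\varepsilon^{-2}).
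$$

The corresponding counts in [1] are $\kappa^5,\kappa^5,\kappa^7,\kappa^9$ times $\varepsilon^{-4}$, for the second moment version of the criterion. Corollary 1 requires no smoothness of individual samples.

## V. Conclusion

Stochastic bilevel optimization with a strongly convex LL has the single level nonsmooth rate, up to logarithms, without UL smoothness or continuous Hessians. Under (6), conditioning multiplies the leading term by $\kappa^4$, and this power is necessary.

The squared logarithm remains open, as does the range outside (6). Our hard instances use the second moment freedom in Assumption 2, so they do not settle the smaller class in which these bounds hold for every sample. The results are theoretical, and we report no experiments.

## Appendix A. Proof of Theorem 1

### A. Proofs of Propositions 1 and 2

*Proposition 1(i).* Use a star for values at $z^*$, and put $v^*=(H^*)^{-1}a_y^*$. Then

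$$
\begin{aligned}
v(\nu)-v^*&=(H^\nu)^{-1}\big[(a_y^\nu-a_y^*)-(H^\nu-H^*)v^*\big],\\
h(\nu)-\nabla\Phi(x)&=(a_x^\nu-a_x^*)-(B^\nu-B^*)v^*-B^\nu(v(\nu)-v^*).
\end{aligned}
$$

Every admissible $h(\nu)$ is thus within $(1+\kappa)\omega(\delta+\|y-y^*(x)\|)$ of $\nabla\Phi(x)$. So is every point of their closed convex hull.

*Proposition 1(ii).* Let $\mathcal K_t$ be the closed convex hull of the values of $(a,B,H)$ within distance $t$ of $z^*$. As $t\downarrow0$, these compact sets decrease to their intersection $\mathcal K$. Carathéodory's theorem, closedness of the graphs and convexity of the values give $\mathcal K\subset D_f(z^*)\times D_c(z^*)$.

The map $h(a,B,H)=a_x-BH^{-1}a_y$ is continuous on $\mathcal K_1$. Since $y^*$ is $\kappa$-Lipschitz, $(x_n,y_n)\to z^*$. Hence $\mathcal H_{\delta_n}(x_n,y_n)$ lies within $o(1)$ of the compact set $\operatorname{conv}h(\mathcal K)$, which must contain zero.

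*Proposition 2.* By Assumption 1,

$$
\langle v(\nu),c(z')-c(z)\rangle=\langle B^\nu v(\nu),x'-x\rangle+\langle a_y^\nu,y'-y\rangle .
$$

Adding $\langle h(\nu),x'-x\rangle$ gives $\langle a^\nu,z'-z\rangle=f(z')-f(z)$. ∎

### B. Supporting Lemmas

Expectations in each lemma are conditional on the history before the routine or iteration begins.

**Lemma 1.** $\mathrm{Estimate}(z,z')$ satisfies $\mathbb E\hat h=h([z,z'])$, $\mathbb E\|\hat h\|^2\le(5\kappa M)^2$ and $\mathbb EJ\le2\kappa$.

*Proof.* Let $\nu=[z,z']$. Averaging Assumption 2 gives $\mathbb E\hat H^2\preceq LH^\nu$. For any fixed $v$,

$$
\mathbb E\|(I-\hat H/L)v\|^2\le\|v\|^2-v^\top H^\nu v/L\le(1-1/\kappa)\|v\|^2\le\theta^2\|v\|^2 .
$$

Unroll (2) and reverse the labels of the i.i.d. matrices. Then $v_J$ has the law of

$$
\frac1L\sum_{j\ge0}\mathbf 1\{J\ge j\}\,\theta^{-j}(I-\hat H_1/L)\cdots(I-\hat H_j/L)\,\hat a_y .
$$

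Term $j$ has mean $L^{-1}(I-H^\nu/L)^ja_y^\nu$ and root mean square norm at most $\theta^{j/2}M/L$. Since $\sum_j\theta^{j/2}\le4\kappa$, we obtain $\mathbb Ev_J=v(\nu)$ and $\mathbb E\|v_J\|^2\le(4\kappa M/L)^2$.

The matrix $\hat B$ is independent of $v_J$, so the claims about $\hat h$ follow. Finally, $\mathbb EJ=\theta/(1-\theta)\le2\kappa$. ∎

The *tracking error* of a state is $m=c(z)-e$.

**Lemma 2.** Both routines of Algorithm 1 terminate almost surely, with a final estimate of norm at most $\tau$.

(i) $\mathrm{Correct}$ changes $m$ by a vector with mean zero and second moment at most $2\tau^2$. On input $e$, it uses at most $2\kappa\|e\|^2/\tau^2$ Hessian products in expectation.

(ii) If $\|e\|\le\tau$, then $\mathrm{Move}$ changes $m$ by a vector with mean zero and second moment at most $3\tau^2$. With $\bar n=1+L^2\|x'-x\|^2/\tau^2$, it uses at most $\bar n$ Jacobian products and $4\kappa\bar n$ expected Hessian products.

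*Proof.* (i) Let $e_{\rm in}$ be the input, and assume $\|e_{\rm in}\|>\tau$. Consider one step, with $n=e/\|e\|$. Let $\bar H$ be the average Hessian on its chord, and put $\eta=n^\top\bar Hn\in[\mu,L]$.

By Assumption 1, $c$ changes by exactly $-\lambda\bar Hn$. Hence $m$ changes by $\lambda(\hat H-\bar H)n$, which has conditional mean zero and second moment at most $L\lambda^2\eta$. Also $L\lambda\le\tau\le\|e\|$, so the new estimate satisfies

$$
\mathbb E\|e^+\|^2\le\|e\|^2-2\lambda\eta\|e\|+L\lambda^2\eta\le\|e\|^2-\lambda\eta\|e\|.
$$

Jensen's inequality gives $\mathbb E\|e^+\|\le\|e\|-\lambda\eta/2$. Summing over the executed steps and using monotone convergence yields

$$
\mathbb E\sum_i\lambda\eta_i\le2\|e_{\rm in}\| .
$$

The expected number of steps is therefore at most $2\|e_{\rm in}\|/(\lambda\mu)=2\kappa\|e_{\rm in}\|^2/\tau^2$. The accumulated change of $m$ is a martingale with second moment at most $2L\lambda\|e_{\rm in}\|=2\tau^2$. Its terminal value has mean zero and obeys the same bound.

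(ii) The Jacobian average is unbiased for $c(x',y)-c(x,y)$ and has variance at most $\tau^2$. The estimate passed to $\mathrm{Correct}$ has second moment at most $2\tau^2+2L^2\|x'-x\|^2$. Now apply (i). ∎

The next lemma is the central inequality. It is deterministic.

**Lemma 3.** Let $V=\sum_{t=1}^{W-1}\|u_t-u_{\pi(t)}\|^2$. For any vectors $\hat h_t$ and any $u$ with $\|u\|\le r$, update (4) satisfies

$$
\sum_{t=0}^{W-1}\langle\hat h_t,u_t-u\rangle\le\frac{r^2}{2\alpha}+\frac{3\alpha}2\sum_{t=0}^{W-1}\|\hat h_t\|^2-\frac V{8\alpha\ell}.
$$

*Proof.* First,

$$
\|\tilde h_t\|\le\|\hat h_t\|,\qquad \langle\hat h_t,u_t-u\rangle\le\langle\tilde h_t,w_t-u\rangle. \tag{7}
$$

This is immediate if $\|w_t\|\le r$. Otherwise $\tilde h_t$ is the projection of $\hat h_t$ onto the half-space $\langle\cdot,n_t\rangle\ge0$, so $\tilde h_t=\hat h_t+b_tn_t$ with $b_t\ge0$. The two sides of the second inequality differ by $\langle\tilde h_t,w_t-u_t\rangle+b_t\langle n_t,u_t-u\rangle$. Both terms are nonnegative because $u_t=rn_t$.

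For $0\le j\le\ell$, partition $\{0,\dots,W-1\}$ into consecutive blocks $I$ of length $2^j$. Put

$$
S_I=\sum_{t\in I}\tilde h_t,\qquad Q_j=\sum_{|I|=2^j}\|S_I\|^2 .
$$

Unroll (4). Each nonzero binary digit $j$ of $t$ contributes $-\alpha(2-j/\ell)S_{I^-}$ to $w_t$, where $I^-$ is the left sibling of the level $j$ block $I^+$ containing $t$. Since

$$
2\langle S_{I^-},S_{I^+}\rangle=\|S_{I^-\cup I^+}\|^2-\|S_{I^-}\|^2-\|S_{I^+}\|^2,
$$

summation by parts gives

$$
\begin{aligned}
\sum_t\langle\tilde h_t,w_t\rangle
&=-\frac\alpha2\sum_{j=0}^{\ell-1}\Big(2-\frac j\ell\Big)(Q_{j+1}-Q_j)\\
&=-\frac\alpha2\Big(Q_\ell+\frac1\ell\sum_{j=1}^{\ell}Q_j-2Q_0\Big)\\
&\le-\frac\alpha2\Big(Q_\ell+\frac1\ell\sum_{j=0}^{\ell-1}Q_j-3Q_0\Big).
\end{aligned}
$$

Moreover, $-\sum_t\langle\tilde h_t,u\rangle\le r\sqrt{Q_\ell}\le r^2/(2\alpha)+\alpha Q_\ell/2$.

Distinct indices $t$ use distinct blocks in (4), and $\Pi_r$ is nonexpansive. Hence $V\le4\alpha^2\sum_{j<\ell}Q_j$. Combining these bounds with (7) proves the lemma. ∎

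**Lemma 4.** Let $z^+$ be the point chosen in step 4 of iteration $k$, and let $V_k$ be the value of $V$ in that iteration. Conditional on the history through step 2,

$$
\mathbb Ef(z^+)-f(z^k)\le-r\,d_\delta(z^k)+5r\bar\varepsilon-\frac{\bar\varepsilon}{8r\ell}\,\mathbb EV_k .
$$

The change of $m$ over steps 3 and 4 has mean zero and second moment at most $3\ell\tau^2$.

*Proof.* Node $t$ is joined to the root by at most $\ell$ moves, made in increasing order of their indices. By Lemma 2, their errors are martingale differences. Thus $m_t-m_0$ has mean zero and second moment at most $3\ell\tau^2$. Averaging over $t$ proves the last claim.

Since $\|e_t\|,\|e_0\|\le\tau$, we also have

$$
\mathbb E\|c(z_t)-c(z_0)\|\le(\sqrt{3\ell}+2)\tau\le\mu r\bar\varepsilon/M. \tag{8}
$$

Put $h_t=h([z_0,z_t])$. Proposition 2 and (8) give

$$
\mathbb Ef(z^+)-f(z_0)\le\frac1W\sum_t\mathbb E\langle h_t,u_t\rangle+r\bar\varepsilon. \tag{9}
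$$

Both $u_t$ and $z_t$ are determined before $\hat h_t$ is sampled. By Lemmas 1 and 3 and the identity $(5\kappa M)^2=\bar\varepsilon^2W$, every fixed $u$ with $\|u\|\le r$ satisfies

$$
\frac1W\sum_t\mathbb E\langle h_t,u_t-u\rangle\le2r\bar\varepsilon-\frac{\bar\varepsilon}{8r\ell}\,\mathbb EV_k. \tag{10}
$$

Let $h^\circ$ be the minimum norm element of $\mathcal H_\delta(z_0)$. Take $u=-rh^\circ/\|h^\circ\|$, or $u=0$ if $h^\circ=0$. If $\|z_t-z_0\|<\delta$, then $h_t\in\mathcal H_\delta(z_0)$, so $\langle h_t,u\rangle\le-r\,d_\delta(z_0)$. Otherwise this inequality fails by at most $4\kappa Mr$.

Strong convexity gives $\mu\|y_t-y_0\|\le\|c(z_t)-c(z_0)\|+Lr$. Therefore

$$
\|z_t-z_0\|\le\delta/2+\|c(z_t)-c(z_0)\|/\mu .
$$

By (8) and Markov's inequality, $\mathbb P(\|z_t-z_0\|\ge\delta)\le\bar\varepsilon/(2\kappa M)$. It follows that $\mathbb E\langle h_t,u\rangle\le-r\,d_\delta(z_0)+2r\bar\varepsilon$. Combine this with (9) and (10). ∎

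### C. Proofs of Theorem 1 and Corollary 1

*LL accuracy.* Group the outer iterations into blocks of at most $W$, each beginning with a reset. Just after a reset, $\mathbb E\|m\|^2\le\mu^2\delta^2/16+2\tau^2$. By Lemma 4 and $\tau\le\mu\delta/8$, every base state in the block, and the state that ends it, satisfies

$$
\mathbb E\|m\|^2\le\frac{\mu^2\delta^2}{16}+2\tau^2+3\ell W\tau^2\le\frac{99}{256}\mu^2\delta^2 .
$$

As $\|e\|\le\tau$, these states obey

$$
\mathbb E\|c(z)\|^2\le\mu^2\delta^2,\qquad \mathbb E\|y-y^*(x)\|\le\delta,\qquad \mathbb E|f(z)-\Phi(x)|\le M\delta. \tag{11}
$$

*Stationarity.* Sum Lemma 4 within each block, and use (11) to replace $f$ by $\Phi$ at its two ends. Resets do not change $x$, so the values of $\Phi$ telescope. We obtain

$$
r\sum_k\mathbb E\,d_\delta(z^k)+\frac{\bar\varepsilon}{8r\ell}\sum_k\mathbb EV_k
\le\Delta+2M\delta\Big(1+\frac KW\Big)+5Kr\bar\varepsilon\le7Kr\bar\varepsilon. \tag{12}
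$$

The last step uses the choice of $K$ and $2M\delta/W\le r\bar\varepsilon$. The output thus has $\mathbb E\,d_\delta\le7\bar\varepsilon\le\varepsilon$. Together with (11), this proves stationarity.

*Cost.* Inequality (12) also gives $\sum_k\mathbb EV_k\le56K\ell r^2$. Since $L^2r^2/\tau^2=16\ell W/25$, the expected sum of $\bar n$ over all moves is at most $37KW\ell^2$.

By Lemmas 1 and 2, the moves and estimates use $KW$ UL gradients, $O(KW\ell^2)$ Jacobian products and $O(\kappa KW\ell^2)$ Hessian products.

There are $\lceil K/W\rceil$ resets, each using $S$ LL gradients. By (11) and the initial condition, each passes an estimate with $\mathbb E\|e\|^2\le2\mu^2\delta^2$ to $\mathrm{Correct}$. Each therefore uses $O(\kappa\ell W)$ expected Hessian products. The stated counts follow from $KW=O(D)$ and $K/W=O(1+\Delta\varepsilon/(\kappa M^2\delta))$.

*Initialization.* Let $j_0\ge0$ be the least integer with $C_0\le2^{j_0}\mu\delta$. For $j=j_0,\dots,0$, perform a reset with tolerance $\tau_j=2^j\mu\delta/3$ and $1+\lfloor\sigma^2/\tau_j^2\rfloor$ samples.

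By Lemma 2, its output has $\mathbb E\|c\|^2\le(\sqrt3+1)^2\tau_j^2\le9\tau_j^2$. Each input then has $\mathbb E\|c\|^2\le36\tau_j^2$, so each round uses $O(\kappa)$ expected Hessian products. Summing the sample counts completes the proof of Theorem 1.

For Corollary 1, Proposition 1(i) applies with a linear function $\omega$ of slope $O(\kappa)$. Apply Theorem 1 with accuracy $\varepsilon/2$ and with $\delta$ a sufficiently small constant multiple of $\varepsilon/\kappa^2$. ∎

## Appendix B. Proof of Theorem 2

We use the randomly rotated chains of [25] and the rarely informative oracles of [26]. Our chain is split between the two levels. The UL supplies almost all of the decrease but never reveals a new direction. A bounded perturbation of the LL reveals the directions one at a time.

### A. The Chain

Fix a smooth $\Lambda:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Fix a smooth $b$ supported in $[-2,2]$ with $b'=-1$ on $[-1,1]$. For $w\in\mathbb R^T$, define

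$$
N_i(w)=\sum_{j<i}\Lambda(w_j)^2,\qquad \psi(w)=\sum_{i=1}^T\Lambda(2+2N_i(w))\,b(w_i).
$$

Term $i$ is supported in $\{N_i\le1/2,\ w_i\le2\}$, and these closed sets are pairwise disjoint. Also $\|\nabla N_i\|^2=O(N_i)$, and $\nabla^2N_i$ is diagonal and bounded. Hence $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ are bounded by a universal $C_1\ge1$.

Choose a smooth $A$ with $A(0)=0$ and $0\le A'\le2C_1$, such that

$$
A'=0\ \text{ on }[-\tfrac12,\tfrac12]\cup[6,\infty),\qquad A'=2C_1\ \text{ on }(-\infty,-1]\cup[1,5].
$$

Put $\phi(w)=-\sum_iA(w_i)$. Two properties follow.

**(P1)** On the set $\{|w_j|<1/2\text{ for all }j>k\}$, the function $\phi$ depends only on $w_1,\dots,w_k$, and $\psi$ only on $w_1,\dots,w_{k+1}$.

**(P2)** If $w_j\ge3$ for all $j<i$ and $w_i\le5$, then $\partial_i(\phi+\psi)(w)\le-1$.

For (P2), if $|w_i|\ge1$, the derivative is at most $-2C_1+C_1$. Otherwise only term $i$ of $\psi$ is active, and $\partial_i\psi=-1$.

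Let $U\in\mathbb R^{p\times T}$ have orthonormal columns $U_i$. For $R\ge1$, put $\varrho(u)=\Lambda(1+\|u\|/R)\,u$. This map is the identity for $\|u\|\le R$, has norm at most $2R$, and has universally bounded first and second derivatives. The gradient of $(\phi+\psi)(U^\top\varrho(u))$ thus has norm at most $C_2\sqrt T$, with $C_2$ universal.

Fix $R=2+10(C_2+1)\sqrt T$. Let $P\ge0$ be the Huber function with $P(0)=0$ and $\nabla P=\Pi_R/10$. Let $\chi$ be smooth and compactly supported, with $\chi(t)=t$ on $[-1,1]$. Define

$$
\tilde\phi(u)=\phi(U^\top\varrho(u))+P(u),\qquad \tilde\psi(u)=\psi(U^\top\varrho(u)),\qquad \Psi(u,t)=\chi(t)\tilde\psi(u).
$$

Then $\tilde\phi(0)=0$, and for a universal $C\ge1$,

$$
\tilde\phi\ge-CT,\qquad \|\nabla\tilde\phi\|\le C\sqrt T,\qquad |\tilde\psi|,\ \|\nabla\tilde\psi\|,\ \|\nabla\Psi\|,\ \|\nabla^2\Psi\|\le C. \tag{13}
$$

**Lemma 5.** If $|\langle U_T,\varrho(u^0)\rangle|<1/2$, there is a unit vector $o$ such that $\langle\nabla(\tilde\phi+\tilde\psi)(u),o\rangle\le-1/2$ whenever $\|u-u^0\|\le1$.

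*Proof.* Suppose $\|u^0\|\le R-1$. Take the first $i$ with $\langle U_i,u^0\rangle\le4$, which exists by hypothesis, and put $o=U_i$. Property (P2) applies throughout the ball, and $P$ contributes at most $5/10$.

Otherwise take $o=-u^0/\|u^0\|$. Since $\Pi_R$ is nonexpansive, $P$ contributes at most $-(R-2)/10=-(C_2+1)\sqrt T$. The remaining terms contribute at most $C_2\sqrt T$. ∎

### B. The Bilevel Instance

Set

$$
s=6\delta,\qquad \gamma=\frac{80\varepsilon}{\kappa M},\qquad T=\Big\lfloor\frac\Delta{12CM\gamma\delta}\Big\rfloor,\qquad \beta=\frac{144C^2\gamma^2}\kappa .
$$

By (6), $\gamma\le80c_*$ and $\gamma^2T\le7c_*$. For small enough $c_*$, we therefore have $T\ge1$, $16C^2\gamma\sqrt T\le1$ and $\beta<1$.

Write $y=(y',y'')\in\mathbb R^p\times\mathbb R$. With $\zeta\sim\mathrm{Bernoulli}(\beta)$, define

$$
\begin{aligned}
F=f&=\frac M2\big(y''+\gamma s\,\tilde\phi(y'/s)\big),\\
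G&=\mu\|y\|^2-L\langle x,y'\rangle-2\mu\gamma s^2\,\frac\zeta\beta\,\Psi(y/s).
\end{aligned}
$$

We check the assumptions. By (13), $\|a\|\le M$ and $B=-L[I\ \ 0]$. The matrix $H=2\mu(I-\gamma\nabla^2\Psi)$ lies between $\mu I$ and $3\mu I$. Moreover,

$$
\mathbb E[H(z;\zeta)^2]\preceq H^2+\frac{4\mu^2\gamma^2C^2}\beta I\preceq\Big(3\mu+\frac L{36}\Big)H\preceq LH .
$$

The LL gradient has variance at most $4\mu^2\gamma^2s^2C^2/\beta=\mu L\delta^2\le\sigma^2$, and $\|c(0)\|\le\mu\delta$. The LL optimality condition gives

$$
\|y^*(x)-(\kappa x/2,0)\|\le C\gamma s\le\delta. \tag{14}
$$

Hence $\Phi\ge-MC\gamma sT$ and $\Phi(0)\le MC\gamma s$. The initial gap is at most $2MC\gamma sT\le\Delta$.

**Lemma 6.** If $\|y-y^*(x)\|\le4\delta$ and $|\langle U_T,\varrho(y'/s)\rangle|<1/2$, then $d_\delta(z)\ge5\varepsilon$.

*Proof.* By (14), the last coordinate has absolute value at most $s$ throughout the $\delta$-ball about $z$. There, the last column of $\nabla^2\Psi$ is $(\nabla\tilde\psi,0)$.

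Let $\nu$ be a measure on that ball. Denote averages under $\nu$ by bars, and put $E=\overline{\nabla^2\Psi}$. Then

$$
h(\nu)=\frac{\kappa M}4\,[I\ \ 0]\,(I-\gamma E)^{-1}\binom{\gamma\overline{\nabla\tilde\phi}}{1}.
$$

We have $\|(I-\gamma E)^{-1}-I\|\le2C\gamma$ and $\|(I-\gamma E)^{-1}-I-\gamma E\|\le2C^2\gamma^2$. Apply the first bound to the upper block of the vector and the second to its last entry. This gives

$$
\Big\|\frac{4h(\nu)}{\kappa M\gamma}-\overline{\nabla(\tilde\phi+\tilde\psi)}\Big\|\le4C^2\gamma\sqrt T\le\frac14 .
$$

Lemma 5 provides a unit vector $o$, independent of $\nu$, with $\langle h(\nu),o\rangle\le-\kappa M\gamma/16=-5\varepsilon$. This inequality passes to the closed convex hull. ∎

By Lemma 6 and Markov's inequality, every $(\delta,\varepsilon)$-stationary output satisfies

$$
\mathbb P\big(|\langle U_T,\varrho(y'/s)\rangle|\ge\tfrac12\big)\ge1-\tfrac14-\tfrac15>\tfrac12. \tag{15}
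$$

### C. Counting Oracle Calls

Suppose the algorithm makes at most $N=T/(100\beta)$ expected calls for every $U$. Draw $U$ uniformly, and stop the algorithm if it attempts more than $10N$ calls. This changes its output with probability at most $1/10$.

Attach an independent coin $\zeta_n\sim\mathrm{Bernoulli}(\beta)$ to each call, and let $k_n=\min\{T,\zeta_1+\dots+\zeta_n\}$. By Markov's inequality, $k_n$ reaches $T$ within the budget with probability at most $1/10$.

Consider a modified run in which call $n$ is answered after replacing the columns $U_j$, $j>k_n$, by zero. Treat the output as one further query. Condition on all coins and on the algorithm's own randomness. Query $n$ is then a function of $U_1,\dots,U_{k_{n-1}}$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $p-T$. Thus

$$
\mathbb P\big(|\langle U_j,\varrho(y_n'/s)\rangle|\ge\tfrac12\big)\le\frac{16R^2}{p-T}\qquad(j>k_{n-1}).
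$$

For sufficiently large $p$, the union of these events over all $j$ and $n$ has probability at most $1/10$.

Outside this union, (P1) shows that every modified answer is the true answer. Indeed, near query $n$, the UL depends only on the first $k_{n-1}$ columns. The LL sample does not depend on $U$ if $\zeta_n=0$, and depends only on the first $k_n$ columns if $\zeta_n=1$. By induction, the two runs coincide.

The probability in (15), averaged over $U$, is therefore at most $3/10$. This is a contradiction. Some instance requires more than

$$
\frac T{100\beta}=\Omega\Big(\frac{\kappa^4M^2\Delta}{\delta\varepsilon^3}\Big)
$$

expected calls.

*UL calls.* Take instead $\beta=C^2\gamma^2$, $\xi\sim\mathrm{Bernoulli}(\beta)$, and

$$
G=\mu\|y\|^2-L\langle x,y'\rangle,\qquad F=\frac{M\gamma s}2\Big(\tilde\phi+\frac\xi\beta\tilde\psi\Big)(y'/s).
$$

By (13), $\mathbb E\|\nabla F\|^2\le M^2$ and the initial gap is at most $\Delta$. Now $h(\nu)=\frac{\kappa M\gamma}4\overline{\nabla(\tilde\phi+\tilde\psi)}$ exactly, so (15) still holds. LL calls carry no information about $U$. The same argument, counting only UL calls, gives $\Omega(T/\beta)=\Omega(\kappa^3M^2\Delta/(\delta\varepsilon^3))$.

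*The additive term.* Let $f=0$ and $G=\mu y^2/2-\zeta y$, with $\zeta\sim\mathcal N(\pm8\mu\delta,\sigma^2)$. Then $y^*=\pm8\delta$, so a stationary output identifies the sign with probability at least $7/8$.

By Pinsker's inequality, the two laws of the transcript have relative entropy at least $1$. By the chain rule, this entropy is at most $128\mu^2\delta^2/\sigma^2$ times the expected number of calls. Thus $\Omega(\sigma^2/(\mu^2\delta^2))$ calls are necessary. Taking the harder of the first and last families proves the bound on the total. ∎
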